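\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\CO}{\mathrm{CO}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\BA}{\mathrm{BA}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\RQ}{\mathsf{R}}
\newcommand{\Db}{\overline{D}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adv}[2]{#1\langle #2\rangle}

\title{Query Complexity of Shortlisting Tournament Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The common tournament solutions are nested: the Copeland, Slater, Markov,
bipartisan, and Banks sets lie in the uncovered set, which lies in the top
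cycle. Each of them takes $\Omega(n^2)$ edge queries to compute on $n$
vertices. We ask whether it is cheaper to find some set lying \emph{between}
two of them. A \emph{$d$-king} is a vertex with a path of length at most $d$ to
every other vertex. As $d$ grows from $2$ to $n-1$, the $d$-kings grow from the
uncovered set to the top cycle. A \emph{shortlist} contains every winner of a
given solution and consists of $d$-kings only. We determine the bounded-error
randomized query complexity of finding a shortlist, for six solutions and every
$d$, up to a factor of $O(\log^2 n)$. For the Copeland set and the Markov set,
it is $\Theta(n^2)$ when $d=2$ and $\widetilde\Theta(n)$ when $d\ge3$. For the
Slater set, it is $\widetilde\Theta(n^{1+1/(d-1)})$. For the bipartisan set,
the Banks set, and the uncovered set, it stays $\Theta(n^2)$ even if every
vertex of the top cycle is allowed. Deterministic algorithms need $\Omega(n^2)$
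queries in all these cases.
\end{abstract}

\section{Introduction}

A tournament records the outcome of a comparison between every two
alternatives, and a tournament solution selects the winners from this
record~\cite{BBH16}. When each comparison is an experiment or a poll, one would
like to select the winners without making all the comparisons. Maiti and
Dey~\cite{MD24} showed that little can be saved. Seven standard solutions, from
the very selective Slater set to the very permissive top cycle, all require
$\Omega(n^2)$ queries. Their positive result assumes that the top cycle of the
input is small.

\subsection{Motivation}

The comparisons are often only the first stage of a selection, and their
purpose is to produce a shortlist. Two things are required of it. It must not
lose any winner, and everything on it must be a defensible choice. The
inclusions among tournament solutions express both requirements. For example,
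we may ask for any set $X$ with
\[
\text{Slater set}\ \subseteq\ X\ \subseteq\ \text{top cycle}.
\]
Both ends of this chain are hard to compute, but the known lower bounds say
nothing about finding such an $X$.

To measure how demanding the second requirement is, we use the set $K_d(T)$ of
$d$-kings of the tournament $T$. A $d$-king can answer the claim of any rival
by a chain of at most $d$ victories. For a tournament solution $f$, we call $X$
an \emph{$(f,d)$-shortlist} of $T$ if
\[
f(T)\subseteq X\subseteq K_d(T).
\]
How many queries does a shortlist cost, and how does the cost fall as $d$
grows? To our knowledge, this question has not been studied. Its answer divides
solutions that are equally hard to compute exactly into three classes.

\subsection{Our Contribution}

Table~\ref{tab} summarizes our bounds. They make no assumption on the input
tournament. They hold for all $2\le d\le n-1$, with constants that do not
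depend on $d$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Solution & $d=2$ & $d\ge3$, lower bound & $d\ge3$, upper bound\\\hline
Copeland & $\Theta(n^2)$ & $\Omega(n)$ & $O(n\log^2 n)$\\
Markov & $\Theta(n^2)$ & $\Omega(n)$ & $O(n\log n)$\\
Slater & $\Theta(n^2)$ & $\Omega(n^{1+1/(d-1)})$ & $O(n^{1+1/(d-1)}\log^2 n)$\\
Bipartisan, Banks, uncovered & $\Theta(n^2)$ & $\Omega(n^2)$ & $O(n^2)$
\end{tabular}
\caption{Bounded-error randomized query complexity of finding a shortlist.}
\label{tab}
\end{table}

\begin{itemize}
\item Our main result is that shortlisting the Slater set costs
$\widetilde\Theta(n^{1+1/(d-1)})$ queries
[Theorems~\ref{thm:sl2}, \ref{thm:sl}, and~\ref{thm:alg}]. The algorithm keeps
all Copeland and Markov winners as well, and it never outputs a vertex that is
not a $d$-king. In particular, $O(n\log^2 n)$ queries suffice to find, with
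high probability, a subset of the top cycle that contains all three sets.

\item For the Copeland set and the Markov set, the cost drops from quadratic at
$d=2$ to nearly linear at $d=3$ [Theorems~\ref{thm:co2} and~\ref{thm:co3}].

\item For the bipartisan set, the Banks set, and the uncovered set, the cost is
quadratic even for $d=n-1$ [Theorems~\ref{thm:bp} and~\ref{thm:ba}].

\item The savings need randomness. Deterministic algorithms make $\Omega(n^2)$
queries for each of the six solutions and every $d$ [Theorem~\ref{thm:det}].
\end{itemize}

\subsection{Related Work}

The closest work is that of Maiti and Dey~\cite{MD24}, who prove quadratic
lower bounds for deterministic algorithms and for randomized algorithms that
never err. They point out that their proofs depend on the output being exact.
Since $f(T)$ is itself an $(f,2)$-shortlist, our quadratic bounds strengthen
theirs asymptotically for these six solutions. Arora and Kumar~\cite{AK26}
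recently studied exact computation with quantum queries. There the top cycle
has nearly linear complexity, while the Copeland set remains quadratic.

A different relaxation asks for just one winner. Finding one Copeland winner
takes $\Omega(n^2)$ queries~\cite{GJR17}, as does finding one strong
king~\cite{IM25}. Beretta et al.~\cite{BNTV21} give a faster algorithm when the
Copeland winner has few losses, and Zoghi et al.~\cite{ZKWR15} use sampling to
find an approximate Copeland winner. One king can be found with $O(n^{3/2})$
deterministic queries~\cite{SSW03} or $O(n)$ randomized
queries~\cite{MPS23,AGNS24}. See~\cite{AFHN15} for finding one $d$-king,
\cite{ILM26} for recent progress on approximate kings, and~\cite{MS21} for
$d$-kings as a tournament solution. None of these problems asks for a set that
retains every winner of one solution while staying inside another.

We borrow several tools. Our randomized lower bounds use block
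sensitivity~\cite{Nis91}. We analyze Slater orders by local moves, as Havet and
Thomass\'e do~\cite{HT00}, and by grouping similar vertices, as Conitzer
does~\cite{Con06}. Our main algorithm uses the random pivots familiar from
finding kings~\cite{MPS23,AGNS24}. Its growth argument and its random sample
have counterparts in the construction of spanners and in the approximation of
distances~\cite{PS89,ACIM99}.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes the notation and the model.
Section~\ref{sec:lb} contains the lower bounds, and Section~\ref{sec:ub}
contains the algorithms. Section~\ref{sec:con} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tournaments and Tournament Solutions}

Let $T$ be a tournament on a set $V$ of $n$ vertices. We write $x\to y$ if $x$
dominates $y$, and $X\Rightarrow Y$ if every vertex of $X$ dominates every
vertex of $Y$. Let $D(v)=\{x:v\to x\}$ and $\Db(v)=\{x:x\to v\}$. We put
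\[
D[v]=D(v)\cup\{v\},\qquad \Db[v]=\Db(v)\cup\{v\},\qquad g(v)=|\Db[v]|.
\]
For odd $k$, the \emph{cyclic tournament} on $\mathbb Z_k$ has $i\to i+j$ for
$1\le j\le (k-1)/2$. Given a linear order of the vertices of a digraph, a
\emph{back edge} is an edge from a later vertex to an earlier one. The
\emph{cost} of the order is its number of back edges. We use the following
solutions.

\begin{itemize}
\item \textbf{Copeland set} ($\CO$): the vertices that minimize $g$.

\item \textbf{Slater set} ($\SL$): the first vertices of the \emph{Slater
orders}, that is, of the orders of minimum cost.

\item \textbf{Markov set} ($\MA$): the vertices that maximize the unique
probability distribution $\pi$ satisfying
\begin{equation}\label{eq:bal}
\pi(v)\,g(v)=\pi(D[v])\qquad\text{for all }v\in V.
\end{equation}
This is the stationary distribution of the chain that draws a uniform
challenger from $V$ and moves to it if it dominates the current vertex.

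\item \textbf{Bipartisan set} ($\BP$): let $\Gamma(x,y)=1=-\Gamma(y,x)$ when
$x\to y$, and let $\Gamma(x,x)=0$. The \emph{advantage} of a weight vector $q$
over a vertex $v$ is $\adv qv=\sum_x q(x)\Gamma(x,v)$. The bipartisan set is
the support of the unique probability distribution $p$ with $\adv pv\ge0$ for
all $v$.

\item \textbf{Banks set} ($\BA$): the top vertices of the inclusion-maximal
transitive subtournaments.

\item \textbf{Uncovered set} ($\UC$) and \textbf{top cycle} ($\TC$): the sets
$K_2(T)$ and $K_{n-1}(T)$, respectively.
\end{itemize}

The first five sets are contained in $\UC$~\cite{BBH16}. From now on, $f$
denotes one of the six solutions other than $\TC$. Adding new vertices that
lose to all the old ones changes neither $f(T)$~\cite[Lemma~4.1]{MD24} nor
$K_d(T)$. We can therefore pad our constructions to any larger size.

\subsection{Query Model}

A query reveals the direction of one edge. We write $\RQ(f,d)$ for the least
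worst-case number of queries of a randomized algorithm that, on every
$n$-vertex tournament, outputs an $(f,d)$-shortlist with probability at least
$2/3$. Throughout, $n$ is sufficiently large and $2\le d\le n-1$. A tilde hides
polylogarithmic factors.

\subsection{Two Standard Lemmas}

\begin{lemma}[cf.~\cite{Nis91}]\label{lem:block}
Let $F_1,\dots,F_k$ be pairwise disjoint sets of edges of a tournament $T_0$,
and let $T_j$ arise from $T_0$ by reversing $F_j$. If
$f(T_j)\not\subseteq K_d(T_0)$ for every $j$, then $\RQ(f,d)\ge k/3$.
\end{lemma}

\begin{proof}
The output is a subset of $K_d(T_0)$ with probability at least $2/3$ on $T_0$,
and with probability at most $1/3$ on $T_j$. With the same random choices, the
two runs agree until an edge of $F_j$ is queried. So the run on $T_0$ queries
an edge of $F_j$ with probability at least $1/3$. Now sum over $j$.
\end{proof}

\begin{lemma}[cf.~\cite{Con06}]\label{lem:twin}
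Suppose that the vertices of a digraph are partitioned into classes, and that
any two vertices in a class are nonadjacent and have the same in-neighbors and
the same out-neighbors. Then some order of minimum cost keeps each class
consecutive.
\end{lemma}

\begin{proof}
Start with an optimal order and treat the classes one at a time. Move all
members of the class next to a member with the fewest incident back edges. This
does not increase the cost or split a class treated earlier.
\end{proof}

By symmetry, every vertex of a cyclic tournament is first in some Slater order.
More generally, replace each vertex of a cyclic tournament by a transitive
group, all groups having the same size. Lemma~\ref{lem:twin}, applied to the
edges between groups, shows that any prescribed group is an initial segment of
some Slater order.

\section{Query Complexity Lower Bounds for Shortlists}\label{sec:lb}

We start with a linear bound that applies in every case.

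\begin{observation}\label{obs:lin}
For every $f$ and $d$, we have $\RQ(f,d)\ge(n-1)/3$.
\end{observation}

\begin{proof}
Let $T_0$ be transitive with top vertex $u$, so that $K_d(T_0)=\{u\}$. For
$b\ne u$, reversing all edges that enter $b$ makes $b$ the only winner. These
$n-1$ sets of edges are disjoint, so Lemma~\ref{lem:block} applies.
\end{proof}

We next treat shortlists that must lie in the uncovered set.

\begin{theorem}\label{thm:co2}
Both $\RQ(\CO,2)$ and $\RQ(\MA,2)$ are $\Omega(n^2)$.
\end{theorem}

\begin{proof}
Let $n=2k$ with $k$ odd. Obtain $T_0$ from the cyclic tournament on
$\mathbb Z_k$ by replacing each vertex $i$ with two copies $u_i\to w_i$. No
$w_i$ is a $2$-king, because $u_i$ dominates all of $D[w_i]$. For each $i$,
take $\lfloor k/3\rfloor$ disjoint triples of edges entering $w_i$. This gives
$\Omega(n^2)$ disjoint triples in total. By Lemma~\ref{lem:block}, it suffices
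to show that reversing such a triple makes $w_i$ a winner.

After the reversal, let $\delta(v)=|D(v)|-|\Db(v)|$. Then $\delta(w_i)=5$ and
$\delta(v)\le1$ for $v\ne w_i$, which settles the Copeland set. For the Markov
set, put $e(v)=n\pi(v)-1$. The entries of $e$ sum to zero, and~\eqref{eq:bal}
becomes
\begin{equation}\label{eq:pert}
|\Db(v)|\,e(v)=\delta(v)+e(D(v)).
\end{equation}
Multiplying by $e(v)$ and summing over $v$ gives
\[
\sum_v|\Db(v)|\,e(v)^2=\langle\delta,e\rangle-\tfrac12\|e\|_2^2
\le\|\delta\|_2\|e\|_2 .
\]
All in-degrees are $n/2+O(1)$, and $\|\delta\|_2=(1+o(1))\sqrt n$. Hence
$\|e\|_2\le(2+o(1))/\sqrt n$, and so $|e(D(v))|\le\|e\|_1/2\le1+o(1)$.
Now~\eqref{eq:pert} yields $e(w_i)\ge(8-o(1))/n$ and $e(v)\le(4+o(1))/n$ for
$v\ne w_i$. Thus $w_i$ is the Markov winner.
\end{proof}

For the Slater set, we certify that an order is optimal by exhibiting
edge-disjoint directed triangles. Each of them contains a back edge in every
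order.

\begin{theorem}\label{thm:sl2}
We have $\RQ(\SL,2)=\Omega(n^2)$.
\end{theorem}

\begin{proof}
Let $m$ be even. Take cyclic tournaments $L$ and $W$ on $m-1$ vertices each, a
transitive tournament $Z$ on $m$ vertices, and a vertex $u\Rightarrow W$. Put
$Y=W\cup\{u\}$, and complete $T_0$ by $L\Rightarrow Y\Rightarrow Z\Rightarrow
L$. No vertex of $W$ reaches $u$ in two steps. Split $Z$ into pairs, and assign
them to $m/2$ distinct vertices of $W$. For such a vertex $w$ with pair
$\{z_0,z_1\}$, and for $x\in L$, let $F_{w,x}$ consist of the edges $x\to w$,
$z_0\to x$, and $z_1\to x$. These $\Omega(m^2)$ sets are disjoint.

Reverse $F_{w,x}$ and consider the order
\[
w,\ x,\ u,\ W\setminus\{w\},\ Z,\ L\setminus\{x\}.
\]
We can arrange its parts so that it induces Slater orders on $L$, $W$, and $Z$.
Among the edges not inside one of these three sets, it has
$1+(m-2)+(m-2)m=(m-1)m-1$ back edges.

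Enumerate $Y=\{y_j:j\in\mathbb Z_m\}$ with $y_0=w$ and $y_1=u$, and extend
$z_0,z_1$ to an enumeration of $Z$. Give the vertices $v\in L$ distinct labels
$c(v)\in\mathbb Z_m$, with $c(x)=0$. The $(m-1)m$ triangles
$v\to y_j\to z_{j+c(v)}\to v$ of $T_0$ are edge-disjoint. The reversal destroys
two of them, and we can replace these two by $w\to x\to u\to w$. We obtain
$(m-1)m-1$ edge-disjoint triangles with no edge inside $L$, $W$, or $Z$. So our
order is a Slater order, and Lemma~\ref{lem:block} applies.
\end{proof}

For larger $d$, we place $d-1$ layers between $W$ and $u$. The layers grow
geometrically, and each is split into $r$ groups. A vertex of $W$ becomes a
Slater winner if it dominates the groups of one index $a$, and if a few more
reversed edges make that index preferable to the others. An algorithm has to
examine a constant fraction of the pairs $(w,a)$.

\begin{theorem}\label{thm:sl}
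For every $d\ge3$, we have $\RQ(\SL,d)=\Omega(n^{1+1/(d-1)})$.
\end{theorem}

\begin{proof}
Put $h=d-1$. If $12^h>n/40$, then $n^{1/h}=O(1)$ and Observation~\ref{obs:lin}
suffices. Otherwise, let $r\ge3$ be the largest odd integer with
$(4r)^h\le n/40$. Then $r=\Omega(n^{1/h})$.

\medskip\noindent\textbf{The tournament.}
Let $L_0=\{u\}$. For $1\le i\le h$, the layer $L_i$ consists of groups $G_i^b$,
$b\in\mathbb Z_r$, each of size $4|L_{i-1}|$. Thus $|L_i|=(4r)^i$. The groups
are transitive, and the edges between groups of the same layer follow the
cyclic tournament on $\mathbb Z_r$. Let $s$ and $t$ be the sizes of the groups
in $L_h$ and $L_{h-1}$, respectively. Put $\Delta=(r-\frac32)t$, which is an
integer because $4$ divides $t$. Let $m$ be the largest even integer not
exceeding $n/3$, so that $m\ge10rs$. Add a cyclic tournament $W$ on $m+1$
vertices and a transitive tournament $Z$ on $m+\Delta+2$ vertices. There are at
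most $n$ vertices in all. The remaining edges of $T_0$ are as follows.
\begin{itemize}
\item $L_1\Rightarrow L_0$.
\item For $1\le i<h$ and $b\ne c$, we have $G_i^b\Rightarrow G_{i+1}^b$ and
$G_{i+1}^b\Rightarrow G_i^c$.
\item $L_i\Rightarrow L_j$ for $j\ge i+2$, and $L_i\Rightarrow W\cup Z$ for
$i<h$.
\item $L_h\Rightarrow W\Rightarrow Z\Rightarrow L_h$.
\end{itemize}
If we regard $Z$ as layer $h+1$ and $W$ as layer $h+2$, then no edge descends
by more than one layer. So every path from $W$ to $u$ has length at least
$d+1$, and $W$ contains no $d$-king.

Assign disjoint pairs of vertices of $Z$ to $m/2$ distinct vertices of $W$. For
such a vertex $w$ with pair $\{z_0,z_1\}$, and for $a\in\mathbb Z_r$, let
$F_{w,a}$ consist of the edges from $G_1^a\cup\dots\cup G_h^a$ to $w$ and the
edges from $\{z_0,z_1\}$ to $G_h^a$. These $rm/2=\Omega(n^{1+1/h})$ sets are
disjoint. By Lemma~\ref{lem:block}, it remains to show that $w$ is a Slater
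winner after $F_{w,a}$ is reversed.

\medskip\noindent\textbf{The candidate order.}
Put $W'=W\setminus\{w\}$, $Z'=Z\setminus\{z_0,z_1\}$, $R_0^b=\{u\}$, and
$R_i^b=L_i\setminus G_i^b$ for $i\ge1$. Consider the order
\[
\sigma^*:\quad w,\ G_1^a,\ R_0^a,\ G_2^a,\ R_1^a,\ \dots,\ G_h^a,\ R_{h-1}^a,\
W',\ Z,\ R_h^a .
\]
By the remarks after Lemma~\ref{lem:twin}, we can arrange its parts so that it
induces Slater orders on $W$, on $Z$, and on each $L_i$. Delete the edges
inside these sets, and call the remaining digraph $H$. It suffices to prove
that $\sigma^*$ has minimum cost in $H$. All costs below refer to $H$.

Write $P_b=G_{h-1}^b$, $Q_b=G_h^b$, and $\beta=sm+(r-1)st$. A \emph{top edge}
is an edge with both ends in $L_{h-1}\cup L_h\cup W'\cup Z'$. The back edges of
$\sigma^*$ are the following.
\begin{itemize}
\item The $s(m+\Delta)=\beta-st/2$ edges from $Z'$ to $Q_a$.
\item For each $b\ne a$, the $\beta$ edges from $Q_b$ to $W'\cup L_{h-1}$ and
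the $s$ edges from $Q_b$ to $w$.
\item The edges from $R_i^a$ to $w$, for $0\le i<h$. Call their number $\rho$.
\item The edges from $R_i^a$ to $L_{i-1}$, for $1\le i<h$. Call their number
$\lambda$. It does not depend on $a$.
\end{itemize}
Therefore
\begin{equation}\label{eq:cost}
\mathrm{cost}(\sigma^*)=r\beta-st/2+(r-1)s+\rho+\lambda .
\end{equation}
The layers grow geometrically, so $\rho\le2|L_{h-1}|=s/2$ and
$\lambda\le2|L_{h-1}||L_{h-2}|=st/8$. Since $t\ge4$, we also have
$\rho+\lambda\le st/2$.

\medskip\noindent\textbf{An optimal order.}
By Lemma~\ref{lem:twin}, $H$ has an optimal order $\sigma$ in which $W'$, $Z'$,
and each group are consecutive. In $\sigma$, the set $W'$ precedes $Z'$, since
otherwise the cost would be at least $m^2>\mathrm{cost}(\sigma^*)$. Every
vertex of $L_{h-1}$ precedes $W'$. Indeed, such a vertex has fewer than $m$
in-neighbors, so otherwise moving it to the front would lower the cost.

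Call $Q_b$ \emph{late} if it follows $Z'$. Call it \emph{clean} if it precedes
$W'$ and no edge between $Q_b$ and $L_{h-1}$ is a back edge. Call it
\emph{dirty} in all other cases. We count the top back edges incident with
$Q_b$.
\begin{itemize}
\item A late group has at least $\beta$ of them, going to $W'\cup L_{h-1}$.
\item A clean group has at least $\beta-st/2$ of them, coming from $Z'$.
\item A dirty group has the same edges from $Z'$. It also has either $sm\ge st$
back edges to $W'$ or $st$ back edges shared with some $P_c$. So it has at
least $\beta+st/2\ge\beta+s$.
\end{itemize}
If $Q_b$ is clean, then $P_b$ precedes $Q_b$ and $Q_b$ precedes every other
$P_c$. Hence at most one group is clean.

Suppose that $k$ groups other than $Q_a$ are late. If $w$ precedes $Z'$, these
groups send $ks$ back edges to $w$. Otherwise, $w$ sends at least $m\ge ks$
back edges to $Z'$. In either case, we can charge $s$ further back edges to
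each of these groups. In summary, a group $Q_c$ that is not clean is charged at
least $\beta+s$ back edges if $c\ne a$, and at least $\beta$ if $c=a$. No edge
is charged twice.

If no group is clean, then $\mathrm{cost}(\sigma)\ge r\beta+(r-1)s$. This is at
least~\eqref{eq:cost}, because $\rho+\lambda\le st/2$.

Now let $Q_b$ be clean. For $1\le i<h$, every edge $y\to x$ with $y\in R_i^b$
and $x\in L_{i-1}$ forms a triangle $x\to v\to y\to x$ with every
$v\in G_{i+1}^b$. If $b=a$, the same holds for $x=w$ and $0\le i<h$. Label each
of the sets $L_{i-1}\cup\{w\}$, $R_i^b$, and $G_{i+1}^b$ injectively by
residues modulo $|G_{i+1}^b|=4|L_i|$, where $L_{-1}=\emptyset$. For the edge
$y\to x$, choose the vertex $v$ whose label is the sum of the labels of $x$ and
$y$. The resulting triangles are edge-disjoint for each $i$, and triangles for
different values of $i$ share no edge. The only top edges in them go from $Q_b$
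to $L_{h-1}$, and these are not back edges. They also contain none of the
charged edges at $w$. So they supply $\lambda$ further back edges, and
$\rho+\lambda$ if $b=a$.

If $b=a$, we have found at least $(\beta-st/2)+(r-1)(\beta+s)+\rho+\lambda$
back edges, which equals~\eqref{eq:cost}. If $b\ne a$, consider $z_0$ and
$z_1$. Each of them either precedes $W'$ and receives $m\ge s$ back edges from
it, or follows $W'$ and sends $s$ back edges to $Q_b$. These edges have not
been counted yet. Hence
\[
\mathrm{cost}(\sigma)\ge(\beta-st/2)+\beta+(r-2)(\beta+s)+\lambda+2s
=r\beta-st/2+rs+\lambda .
\]
This is at least~\eqref{eq:cost}, because $\rho\le s$. Thus $\sigma^*$ is
optimal.
\end{proof}

We turn to the bipartisan set. We want a constant number of reversed edges to
bring a vertex from outside the top cycle into the bipartisan set, and we want
$\Omega(n^2)$ disjoint ways of doing so. The next lemma provides many disjoint
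sets of constant size, each carrying most of the weight of an approximate
equilibrium. Fix $\alpha=1/42$.

\begin{lemma}\label{lem:gadget}
Let $N\ge2$ be a power of two. There is a tournament $M$ on $O(N)$ vertices,
with disjoint subsets $H_1,\dots,H_N$ of size $40$, that has the following
properties.
\begin{enumerate}
\item[(a)] Let $1\le i\le N$, and let $\xi:H_i\to[-\alpha,\alpha]$ have sum
zero. Then there is a probability distribution $\mu$ on $M$ such that
$\mu(v)=\alpha$ and $\adv\mu v=\xi(v)$ for $v\in H_i$, and
$\adv\mu v\ge-4\alpha/N$ for $v\notin H_i$.
\item[(b)] There is a probability distribution $\eta$ on $M$ that vanishes on
every $H_i$ and satisfies $\adv\eta v\ge-2/N$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(a_{ik})$ be an $N\times N$ Hadamard matrix, and let $\Sigma$ be the set
of vectors in $\{-1,1\}^{40}$ with sum zero. Call a tournament \emph{balanced}
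if the in-degree and the out-degree of each vertex differ by exactly one.
Balanced tournaments of every even order arise by deleting a vertex from a
cyclic tournament.

The vertex set of $M$ consists of the sets $H_i=\{x_{i,1},\dots,x_{i,40}\}$ and
$E_k=\{e_{k,\chi}:\chi\in\Sigma\}$, for $1\le i,k\le N$. Each $H_i$ is
balanced. For $i<j$, we let $x_{i,s}\to x_{j,s'}$ if and only if $s+s'$ is
even. The edges between different sets $E_k$ follow a balanced tournament on
the indices, and the edges inside $E_k$ are arbitrary. Finally,
$\Gamma(e_{k,\chi},x_{i,s})=a_{ik}\chi_s$.

Suppose that every $E_k$ carries the same weight $\theta$. Then this weight has
advantage at least $-2\theta$ over each vertex of $\bigcup_kE_k$. As
$\Sigma=-\Sigma$, the uniform distribution on $\bigcup_kE_k$ has advantage zero
over each $x_{j,s}$. This proves~(b).

For~(a), let $\omega_s=\sum_{s'}\Gamma(x_{i,s'},x_{i,s})\in\{-1,1\}$, and put
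$z_s=(\xi(x_{i,s})-\alpha\omega_s)/(2\alpha)$. The vector $z$ lies in
$[-1,1]^{40}$ and has sum zero. The vertices of the polytope of such vectors
are the elements of $\Sigma$, so some distribution $\nu$ on $\Sigma$ has mean
$z$. Let $\mu$ equal $\alpha$ on $H_i$, let it vanish on the other $H_j$, and
put
\[
\mu(e_{k,\chi})=\frac{2\alpha}{N}\,\nu(a_{ik}\chi).
\]
The total weight is $42\alpha=1$. The weight on $H_i$ has advantage
$\alpha\omega_s$ over $x_{i,s}$ and advantage zero over every vertex outside
$H_i$. The weight on $\bigcup_kE_k$ has advantage
$\frac{2\alpha}{N}\sum_ka_{ik}a_{jk}z_s$ over $x_{j,s}$. This is $2\alpha z_s$
if $j=i$, and zero otherwise. Its advantage over the remaining vertices is at
least $-4\alpha/N$. Adding the two contributions proves~(a).
\end{proof}

\begin{theorem}\label{thm:bp}
For every $d$, including $d=n-1$, we have $\RQ(\BP,d)=\Omega(n^2)$.
\end{theorem}

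\begin{proof}
Let $m$ be a large power of $3$ with odd exponent, and let $N$ be a power of
two with $40m\le N<80m$. We use the Paley tournament on
$\mathbb F_m$~\cite{Pal33}. It is regular, and its skew-adjacency matrix $S$
satisfies $S^{\mathsf T}S=mI-J$, where $J$ is the all-ones matrix.

In the cyclic tournament on $\mathbb Z_5$, replace the vertices $0$ and $2$ by
Paley tournaments $C_0$ and $C_2$. Replace $1$, $3$, and $4$ by copies $C_1$,
$C_3$, and $C_4$ of the tournament $M$ from Lemma~\ref{lem:gadget}. Call the
result $A$. To obtain $T_0$, add a set $B=\{b_y:y\in\mathbb F_m\}$ with
$A\Rightarrow B$ and arbitrary edges inside $B$. Then $K_d(T_0)\subseteq A$.
There are $\Theta(m)$ vertices, so we can choose $m=\Theta(n)$.

For $t\in\{1,3,4\}$, let $H_i^t$ be the copy of $H_i$ in $C_t$, and fix
$x_i^t\in H_i^t$. Put $U_i=H_i^1\cup H_i^3\cup H_i^4$. For $y\in\mathbb F_m$,
let $y^0$ and $y^2$ be its copies in $C_0$ and $C_2$. Let $F_{i,y}$ consist of
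the three edges
\[
y^0\to x_i^1,\qquad y^2\to x_i^3,\qquad y^2\to x_i^4,
\]
together with all edges from $U_i$ to $b_y$. These $Nm=\Omega(n^2)$ sets are
disjoint.

Reverse $F_{i,y}$. We will find a nonnegative vector $q$ with $\adv qv>0$ for
all $v\in A$. The distribution $p$ that defines the bipartisan set satisfies
\[
\sum_vp(v)\adv qv=-\sum_xq(x)\adv px\le0 .
\]
So $p$ cannot be supported in $A$, and Lemma~\ref{lem:block} finishes the
proof.

We first define a vector $q_0$ that puts weight one on each $C_t$. On $C_1$,
$C_3$, and $C_4$, we use Lemma~\ref{lem:gadget}(a) with
$\xi(v)=\frac2m\big(\mathbf 1[v=x_i^t]-\frac1{40}\big)$. For $t\in\{0,2\}$, we
put $k_0=1$, $k_2=2$, and
\[
q_0(v)=\frac{1-2k_t\alpha S(v,y)}{m}\qquad(v\in C_t).
\]
This is a probability distribution on $C_t$ with $q_0(y^t)=1/m$. By the
identity for $S$, its advantage over $v\in C_t$ is
$2k_t\alpha/m-2k_t\alpha\,\mathbf 1[v=y^t]$.

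In $T_0$, the contributions of the other four parts to the advantage over a
vertex of $C_t$ cancel. The reversal raises the advantage over $y^t$ by
$2k_t\alpha$, and it lowers the advantage over each $x_i^t$ by $2/m$. In
particular, the advantage over every vertex of $U_i$ becomes
$-1/(20m)=-2.1\alpha/m$. This gives the first row of the table below.

Next, let $q_1$ put total weights $0$, $2.8$, $3.6$, $0.4$, and $5.2$ on
$C_0,\dots,C_4$, in this order. We spread the weight uniformly on $C_2$, and
according to $\eta$ on the copies of $M$. The edges between different parts of
$T_0$ give $q_1$ the advantages $-0.8$, $1.2$, $-2.8$, $1.2$, and $1.2$ over
the vertices of $C_0,\dots,C_4$. The edges inside the parts and the reversed
edges lower these values by at most $O(1/m)$. We thus have the following lower
bounds on advantages after the reversal, where the second row omits the
$O(1/m)$ term.
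\[
\begin{array}{c|cccc}
 & v\in C_0 & v\in C_2 & v\in U_i & \text{other }v\in A\\\hline
(m/\alpha)\,q_0 & 2 & 4 & -2.1 & -0.1\\
q_1 & -0.8 & -2.8 & 1.2 & 1.2\\
\text{unit weight on }b_y & -1 & -1 & 1 & -1
\end{array}
\]
Every column sums to at least $0.1$. For large $m$, the sum of these three
vectors is the required $q$.
\end{proof}

The Banks set and the uncovered set need only a simple construction.

\begin{theorem}\label{thm:ba}
For every $d$, including $d=n-1$, both $\RQ(\BA,d)$ and $\RQ(\UC,d)$ are
$\Omega(n^2)$.
\end{theorem}

\begin{proof}
Let $A$ be the cyclic tournament on $\mathbb Z_{2k+1}$, let $B$ be any
tournament on $k$ vertices, and let $A\Rightarrow B$. For $b\in B$ and
$1\le i\le k$, let $F_{b,i}$ consist of the edges $i\to b$ and $i+k\to b$.
These $k^2$ sets are disjoint. After $F_{b,i}$ is reversed, $\{b,i,i+k\}$ is
transitive with top vertex $b$. No vertex dominates all three, because $i+k$
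dominates every dominator of $i$ other than $b$. So $b$ is the top vertex of
every maximal transitive subtournament containing this triple. Hence $b$
belongs to the Banks set, and therefore to the uncovered set. Now apply
Lemma~\ref{lem:block}.
\end{proof}

We end this section with the bound for deterministic algorithms.

\begin{theorem}\label{thm:det}
For each of the six solutions $f$ and every $d$, any deterministic algorithm
that finds an $(f,d)$-shortlist makes $\Omega(n^2)$ queries in the worst case.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:bp} and~\ref{thm:ba}, we may assume that
$f\in\{\CO,\MA,\SL\}$. Let $T_0$ have four parts of size at least
$\lfloor n/4\rfloor$, with
$A_1\Rightarrow A_2\Rightarrow A_3\Rightarrow A_1$ and
$A_1\cup A_2\cup A_3\Rightarrow B$. Put $\eps=10^{-8}$, and suppose that the
algorithm makes at most $\eps n^2$ queries on $T_0$. Its output is disjoint
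from $B$, and some $b\in B$ is incident with at most $10\eps n$ queried edges.
We obtain a contradiction by changing unqueried edges so that $b$ becomes a
winner.

For $\CO$ and $\MA$, reverse all unqueried edges entering $b$. Then
$g(b)\le n/1000$, while $g(v)\ge n/5$ for $v\ne b$. So $b$ is the Copeland
winner. By~\eqref{eq:bal}, $\pi(v)\le5/n$ for $v\ne b$. It follows that
$\pi(D[b])\ge1/2$ and $\pi(b)\ge500/n$, so $b$ is also the Markov winner.

For $\SL$, let $k=\lfloor n/50\rfloor$. Choose sets $S_t\subseteq A_t$ of sizes
$k$, $3k$, and $9k$ that have no queried edge to $b$. Let $\sigma$ be an order
that begins with $b,S_1,S_2,S_3$, and direct all unqueried edges forward in
$\sigma$. Let $\tau$ be a Slater order of the new tournament. Both orders have
cost at most $\eps n^2$, so they disagree on at most $2\eps n^2$ pairs. If $x$
vertices of a prefix of $\sigma$ are missing from the prefix of $\tau$ of the
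same length, then the orders disagree on at least $x^2$ pairs. Hence always
$x\le n/5000$.

Suppose that $b$ is not first in $\tau$. By optimality, its immediate
predecessor $y$ dominates it, and so do at least half of all its predecessors.
Thus $b$ has at most $20\eps n$ predecessors. The edge $y\to b$ was queried, so
$y\notin S_1\cup S_2\cup S_3$. Some $S_t$ dominates $y$ in $T_0$. It also
precedes $y$ in $\sigma$, so it still dominates $y$. Put
$j=1+|S_1|+\dots+|S_t|$. Then $j\ge n/51$ and $|S_t|\ge2j/3$. Among the first
$j$ vertices of $\tau$, at least $2j/3-n/5000-20\eps n>j/2$ follow $y$ and lie
in $S_t$. Moving $y$ to position $j$ therefore lowers the cost, which is
impossible. So $b$ is a Slater winner.
\end{proof}

\section{Results for Copeland, Slater, and Markov Shortlists}\label{sec:ub}

Our main algorithm rests on a property that the three solutions share. Their
winners reach every dominator by a path of length two, and only a few
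dominators are reached by few such paths. For $y\in\Db(w)$, let $p_w(y)$ be the
number of paths $w\to z\to y$.

\begin{lemma}\label{lem:robust}
Let $w\in\CO(T)\cup\SL(T)\cup\MA(T)$. Then $\sum_{y\in Y}p_w(y)\ge|Y|^2/4$ for
every $Y\subseteq\Db(w)$. Consequently, for every $t>0$, fewer than $4t$
dominators $y$ of $w$ have $p_w(y)<t$.
\end{lemma}

\begin{proof}
Let $k=|Y|$. For $y\in\Db(w)$, put $c(y)=|D(y)\cap\Db(w)|$. Then
\[
g(y)=g(w)-1-c(y)+p_w(y)\qquad\text{and}\qquad
\sum_{y\in Y}\big(1+c(y)\big)\ge k+\binom k2\ge\frac{k^2}2 .
\]
For the Copeland set and the Markov set, it therefore suffices to show that
$2p_w(y)\ge1+c(y)$, that is, $g(y)\ge g(w)-p_w(y)$.
\begin{itemize}
\item \textbf{Copeland set:} This is immediate from $g(y)\ge g(w)$.

\item \textbf{Markov set:} The set $D[y]$ contains all but $p_w(y)$ vertices of
$D[w]$. By~\eqref{eq:bal} and the maximality of $\pi(w)$,
\[
\pi(w)g(y)\ge\pi(D[y])\ge\pi(D[w])-p_w(y)\pi(w)
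=\pi(w)\big(g(w)-p_w(y)\big).
\]

\item \textbf{Slater set:} Take a Slater order that starts with $w$, and list
$Y$ in this order as $y_1,\dots,y_k$. Suppose that $y_j$ is preceded by $a_j$
vertices of $D(w)$ and by $b_j$ vertices of $\Db(w)\setminus Y$. Moving $w$ to
just after $y_j$ cannot lower the cost, so $a_j\ge b_j+j$. Now move all of $Y$
to the front instead, keeping its internal order. The vertex $y_j$ passes $w$
and the $a_j+b_j$ vertices above. This lowers the cost by at least
\[
1+a_j-2p_w(y_j)-b_j\ge1+j-2p_w(y_j).
\]
The total decrease cannot be positive, so
$2\sum_jp_w(y_j)\ge\sum_j(1+j)\ge k^2/2$.
\end{itemize}
For the last assertion, let $Y=\{y\in\Db(w):p_w(y)<t\}$. If $Y$ is nonempty,
then $|Y|^2/4<t|Y|$.
\end{proof}

We also need to estimate $g$ and to sample dominators. Let
$\ell=\lceil C\ln n\rceil$, where $C$ is a sufficiently large absolute
constant. For each vertex $v$, draw independent uniform vertices and compare
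them with $v$, until $\ell$ of the draws lie in $\Db[v]$. Let $S(v)$ be the
list of these $\ell$ draws, and let $\gh(v)$ be $\ell n$ divided by the total
number of draws made for $v$. The entries of $S(v)$ are independent and uniform
in $\Db[v]$.

\begin{lemma}\label{lem:sample}
With probability at least $1-n^{-2}$, we have
$g(v)/1.05\le\gh(v)\le1.05\,g(v)$ for all $v$, and the procedure makes
$O(n\log^2n)$ queries.
\end{lemma}

\begin{proof}
The estimates follow from the Chernoff bound and a union bound. When they hold,
the number of draws is at most $1.05\,\ell n\sum_v1/g(v)$. Any set of $j$
vertices contains a vertex with $g(v)\ge j/2$. So the $j$th smallest value of
$g$ is at least $j/2$, and $\sum_v1/g(v)=O(\log n)$.
\end{proof}

Whenever we use this procedure, we stop and output the empty set if it exceeds
its query bound. We can now match Theorem~\ref{thm:sl}.

\begin{theorem}\label{thm:alg}
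For every $d\ge3$, there is a randomized algorithm that makes
$O(n^{1+1/(d-1)}\log^2n)$ queries and outputs a set $X$ with the following
properties. It always satisfies $X\subseteq K_d(T)$. With probability at least
$1-1/n$, it contains $\CO(T)\cup\SL(T)\cup\MA(T)$.
\end{theorem}

\begin{proof}
Put $r=n^{1/(d-1)}$. To \emph{scan} a vertex is to query all its edges. The
algorithm is as follows.
\begin{enumerate}
\item Compute $S(v)$ and $\gh(v)$ for all $v$. Call $v$ \emph{low} if
$\gh(v)\le r$. Call it \emph{flat} if $\gh(y)\le r\,\gh(v)$ for every entry $y$
of $S(v)$.

\item Treat the set of low vertices and the set of flat vertices separately.
Choose a uniform vertex $v$ of the set, declare it a \emph{hub} of that type,
scan it, and remove $D[v]$ from the set. Repeat until the set is empty or
$\ell$ hubs have been chosen.

\item For each low hub $v$, scan every vertex of $\Db[v]$, provided there are
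at most $2r$ of them. For each flat hub $v$ and each entry $y$ of $S(v)$, scan
$y$, and then scan $\lceil r\rceil$ independent uniform vertices of $\Db[y]$.

\item Scan $\ell\lceil r\rceil$ independent uniform vertices of $V$.

\item Output the vertices that reach all other vertices by paths of at most $d$
queried edges.
\end{enumerate}
There are $O(r\ell^2)$ scans, which gives the query bound. The last step
ensures that $X\subseteq K_d(T)$.

Assume that the conclusion of Lemma~\ref{lem:sample} holds. In Step~2, each hub
at least halves the size of its set in expectation. So both sets are exhausted,
except with probability $2n2^{-\ell}$. Every low or flat vertex is then a hub
of its type, or is dominated by such a hub along a queried edge.

Fix a winner $w$ and a vertex $v$. By Lemma~\ref{lem:robust} with $t=g(v)/8$,
at least one of the following holds.
\begin{enumerate}
\item[(A)] At least a quarter of $\Db[v]$ lies in $D[w]$.
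\item[(B)] At least a quarter of $\Db[v]$ consists of dominators $y$ of $w$
with $p_w(y)\ge g(v)/8$.
\end{enumerate}
Fix an alternative that holds. Except with probability $e^{-\ell/32}$, at least
$\ell/8$ entries of $S(v)$ are of the kind it describes. We call these entries
\emph{good}. Let $\mathrm{dist}$ denote distance along queried edges. Steps~2
to~4 use fresh randomness, and we show that each of the following claims fails
with probability $e^{-\Omega(\ell)}$.

\emph{If $v$ is a low hub, then $\mathrm{dist}(w,v)\le2$.} Since $w$ is a
$2$-king, $D[w]$ meets $\Db[v]$. As $g(v)\le2r$, all of $\Db[v]$ is scanned.

\emph{If $v$ is a flat hub, then $\mathrm{dist}(w,v)\le3$.} In case~(A), a good
entry lies in $D[w]\cap\Db[v]$ and is scanned. In case~(B), each good entry $y$
has $g(y)\le2r\,g(v)$, because $v$ is flat. So a uniform vertex of $\Db[y]$
lies in $D(w)$ with probability at least $1/(16r)$. Step~3 makes at least
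$\ell r/8$ such trials, and all of them fail with probability at most
$e^{-\ell/128}$. A successful trial $z$ reveals the path $w\to z\to y$.
Moreover, either $y=v$ or $y\to v$ is a queried edge.

\emph{If $\gh(v)>n/r$, then $\mathrm{dist}(w,v)\le3$.} Here $g(v)\ge n/(2r)$.
In case~(A), it suffices that Step~4 scans a vertex of $D[w]\cap\Db[v]$. In
case~(B), fix a good entry $y$. It suffices that Step~4 scans a vertex of
$D(w)\cap\Db(y)$, because $y=v$ or the edge $y\to v$ was queried in Step~1. In
both cases the target set has at least $n/(16r)$ vertices, so it is missed with
probability at most $e^{-\ell/16}$.

For large $C$, a union bound over $w$ and $v$ shows that all the above events
hold together with probability at least $1-1/n$. We claim that then
$\mathrm{dist}(w,u)\le d$ for every winner $w$ and every vertex $u$.

If $u$ is low, then going through a low hub gives $\mathrm{dist}(w,u)\le3$.
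Otherwise, put $v_0=u$. For $j=0,\dots,d-4$, stop if $v_j$ is flat, and
otherwise choose an entry $v_{j+1}$ of $S(v_j)$ with
$\gh(v_{j+1})>r\,\gh(v_j)$. Every edge $v_{j+1}\to v_j$ was queried, and
$\gh(v_j)>r^{j+1}$. If we stop at a flat vertex $v_j$, then going through a
flat hub gives $\mathrm{dist}(w,u)\le3+1+j\le d$. If we do not stop, we reach
$v_{d-3}$ with $\gh(v_{d-3})>r^{d-2}=n/r$. In that case
$\mathrm{dist}(w,u)\le3+(d-3)=d$.
\end{proof}

For the Copeland set and the Markov set we can do better, because approximate
winners are already $3$-kings.

\begin{lemma}\label{lem:gap}
If $w$ is not a $3$-king, then $g(w)\ge\frac32\min_vg(v)$ and
$\pi(w)\le\frac34\max_v\pi(v)$.
\end{lemma}

\begin{proof}
Choose a vertex $u$ that $w$ does not reach within three steps, and put
$U=\Db[u]$. Then $U$ is disjoint from $D[w]$, and $U\Rightarrow D[w]$. Some
$y\in U$ has $|D[y]\cap U|\ge|U|/2$. Hence $g(w)\ge g(y)+g(u)/2$, which proves
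the first inequality.

Let $\pi^*=\max_v\pi(v)$ and $x=\pi(w)/\pi^*$. Every $z\in U$ has
$D[z]\supseteq D[w]$ and $g(z)\le g(w)$, so $\pi(z)\ge\pi(w)$
by~\eqref{eq:bal}. Also,
\[
\pi^*|U|\ge\pi(u)g(u)=\pi(D[u])\ge\pi(D[w])=\pi(w)g(w),
\]
so $|U|\ge x\,g(w)$. Applying~\eqref{eq:bal} to $y$, we get
\[
\pi^*\ge\pi(y)\ge\frac{\pi(D[w])+\pi(w)|U|/2}{g(w)}\ge\pi^*x\,(1+x/2).
\]
Thus $x\le\sqrt3-1<3/4$.
\end{proof}

\begin{theorem}\label{thm:co3}
For every $d\ge3$, we have $\RQ(\CO,d)=O(n\log^2n)$ and
$\RQ(\MA,d)=O(n\log n)$.
\end{theorem}

\begin{proof}
It suffices to treat $d=3$. For the Copeland set, output the vertices $v$ with
$\gh(v)\le1.2\min_u\gh(u)$. When the estimates of Lemma~\ref{lem:sample} hold,
this set contains every Copeland winner, and its members have
$g(v)<1.4\min_ug(u)$. They are $3$-kings by Lemma~\ref{lem:gap}.

For the Markov set, we simulate the challenger chain, at a cost of at most one
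query per step. Let $P$ be its transition matrix, and let
$\pi^*=\max_v\pi(v)$. Two copies of the chain that use the same challengers
merge when the challenger is the winner between their current states. So, after
$5n$ steps from any start, the chain is within $e^{-5}<0.01$ of $\pi$ in total
variation distance.

We next bound the error of visit frequencies in a stationary run
$X_0,X_1,\dots$, by the standard method of the Poisson equation. We work in
$L^2(\pi)$, on the support of $\pi$. Since $\pi(x)\ge\pi(x)\pi(y)/\pi^*$, every
function $\phi$ of mean zero satisfies
\[
\langle\phi,(I-P)\phi\rangle
=\frac1{2n}\sum_{y\to x}\pi(x)\big(\phi(x)-\phi(y)\big)^2
\ge\gamma\|\phi\|^2,\qquad\text{where }\gamma=\frac1{2n\pi^*}.
\]
Fix $v$ and let $\psi=\mathbf 1_v-\pi(v)$, so that $\|\psi\|^2\le\pi^*\le1$. By
the last display, $(I-P)\phi=\psi$ has a solution of mean zero with
$\|\phi\|\le\|\psi\|/\gamma$. We have
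\[
\sum_{t=0}^{L-1}\psi(X_t)=\phi(X_0)-\phi(X_L)
+\sum_{t=0}^{L-1}\big(\phi(X_{t+1})-(P\phi)(X_t)\big).
\]
The terms of the last sum are martingale differences. Each has second moment at
most
$\mathbb E(\phi(X_{t+1})-\phi(X_t))^2=2\langle\phi,\psi\rangle
\le2\pi^*/\gamma$. So the root mean square of the left side is at most
$4n\pi^*+2\pi^*\sqrt{Ln}$.

For $L=10^5n$, the visit frequency of $v$ therefore estimates $\pi(v)$ with
root mean square error at most $\pi^*/100$. By Chebyshev's inequality, the
error exceeds $\pi^*/20$ with probability at most $0.04$. If we replace the
stationary start by $5n$ preliminary steps, this probability is at most $0.05$.

Make $O(\log n)$ independent runs, and let $\widehat\pi(v)$ be the median of
the visit frequencies of $v$. With probability at least $1-1/n$, we have
$|\widehat\pi(v)-\pi(v)|\le\pi^*/20$ for all $v$. Output the vertices with
$\widehat\pi(v)\ge0.9\max_u\widehat\pi(u)$. This set contains every Markov
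winner, since $0.95>0.9\cdot1.05$. Its members have
$\pi(v)\ge(0.9\cdot0.95-0.05)\pi^*>\frac34\pi^*$, so they are $3$-kings by
Lemma~\ref{lem:gap}.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:con}

Shortlisting distinguishes tournament solutions that exact query complexity
does not. For bounded-error randomized algorithms, allowing $3$-kings makes the
Copeland set and the Markov set nearly linear. The Slater set becomes cheaper
with every fixed increase in the allowed distance. The bipartisan set, the
Banks set, and the uncovered set remain quadratic however far we relax the
upper end within the top cycle. The last conclusion extends to every solution
that contains one of these three, such as the minimal covering set.

Three questions remain. The first is whether the logarithmic factors in
Table~\ref{tab} are needed. The second is where the tournament equilibrium set
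falls in this classification. The third arises because our algorithms may
return different shortlists in different runs. Is there a single neutral
tournament solution, lying between the Copeland set and the top cycle, that a
bounded-error algorithm can compute with $o(n^2)$ queries?

\end{document}
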